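\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\csp}{CSP}
\DeclareMathOperator{\SA}{SA}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Dichotomy for Infima of Finite-Valued\\ Piecewise Linear Homogeneous VCSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A valued constraint satisfaction problem (VCSP) asks to minimise a sum of cost functions taken from a fixed language. Bodirsky, Mamino and Viola proposed to classify the VCSPs over the rationals whose cost functions are piecewise linear homogeneous (PLH). We classify the complexity of computing the infimum for all finite PLH languages that are finite-valued, i.e., that never take the value $+\infty$. The cost functions may be discontinuous, and unbounded in both directions. If $r$ is the maximal arity, then either level $2r+1$ of the Sherali--Adams hierarchy is exact and the infimum can be computed in polynomial time, or computing it is NP-hard under Turing reductions. The hardness part holds for all finite-valued piecewise linear languages; its proof uses the recent Unique Games Theorem. In contrast to finite domains, the basic linear programming relaxation does not solve all tractable cases.
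\end{abstract}

\section{Introduction}

The input of a \emph{valued constraint satisfaction problem (VCSP)} is a sum of cost functions, each applied to a few variables, and we want to know how small the sum can be made. The admissible cost functions form the \emph{language}. A language is \emph{finite-valued} if its cost functions never take the value $+\infty$, so that the problem is one of pure optimisation.

Over a finite domain the complexity is known for every language. Thapper and \v{Z}ivn\'y \cite{TZ} proved that a finite-valued language is either solved by the basic linear programming relaxation or is NP-hard. The general case was reduced to classical constraint satisfaction \cite{KKR}, which was settled by Bulatov and by Zhuk \cite{Bulatov,Zhuk}.

For the domain $\Q$, Bodirsky, Mamino and Viola \cite{BMV} singled out the \emph{piecewise linear homogeneous (PLH)} cost functions. These are defined by case distinctions on conditions such as $x<cy$ and $x<c$, and take a value $cx$ or $c$ in each case. They showed that the submodular PLH functions form a maximal tractable class, and set the goal of classifying all PLH languages. Further sufficient conditions for tractability were found in \cite{BMV2,VZ}. Bodirsky, Bonnet and Semani\v{s}inov\'a \cite{BBS} classified the languages whose costs depend only on the order of the arguments. Their theorem allows infinite costs, but each cost function takes only finitely many values. A general PLH language has neither a compact domain nor a rich automorphism group, and it can be tractable for reasons that do not arise over finite domains.

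\begin{example}\label{ex:med}
Let $\med(x,y,z)$ be the median of three numbers, and consider the PLH language $\{\med,-\med\}$. Every objective function $\phi$ satisfies $\phi(tx)=t\phi(x)$ for all $t\in\Q$. So the infimum is $0$ if the summands cancel identically, and $-\infty$ otherwise. We will see that this can be decided in polynomial time, but not by the basic linear programming relaxation.
\end{example}

In this paper we classify the complexity of computing the infimum for \emph{all} finite, finite-valued PLH languages (Theorem~\ref{thm:main} in Section~\ref{sect:dich}). We assume neither continuity nor boundedness, and no particular cost function has to be present. For languages of arity at most $r$, the dividing line is whether level $2r+1$ of the Sherali--Adams hierarchy \cite{SA} is exact. If it is, one linear program over a polynomial-size sample decides whether the infimum lies below a given threshold (Section~\ref{sect:tract}). If it is not, the problem is NP-hard under Turing reductions, and this holds for arbitrary finite-valued piecewise linear languages (Theorem~\ref{thm:hard}). The hardness proof relies on Khot's Unique Games Conjecture \cite{Khot}, which is proved in the recent preprint \cite{UGT}; we use it only as a black box.

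The hardness proof has three steps. We first turn a minimal counterexample to exactness into a symmetric gadget that comes with a non-negative distance (Section~\ref{sect:gadget}). We then show that functions without influential coordinates are never near-optimal for a piecewise linear distance: the correlation between their values can be lowered at no cost (Section~\ref{sect:decor}). Finally we reduce from Unique Games (Section~\ref{sect:hard}). Since costs are unbounded, an assignment could put all its weight on a tiny part of the game. We prevent this by pricing the vertices, and we use the VCSP itself as an oracle to find the prices. Section~\ref{sect:concl} lists open problems.

Several ingredients come from earlier work. The sample in Section~\ref{sect:tract} is that of \cite{BMV,BMV2}. Symmetrising a fractional solution by words with prescribed letter frequencies goes back to the analysis of the basic relaxation \cite{KTZ}. The long code test follows \cite{KKMO}, and deriving such a test from a relaxation gap is the idea of \cite{Rag}. Coarsening an ordered domain into finitely many intervals was used for ordering problems in \cite{GHMRC}.

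\section{Valued Constraint Satisfaction Problems}

Throughout, a \emph{language} $\Gamma$ is a finite set of finite-valued cost functions $f\colon\Q^{\operatorname{ar}(f)}\to\Q$, and $r\ge1$ is their maximal arity.

\begin{definition}
An \emph{instance} consists of a finite set $V$ of variables, a sum $\phi=\sum_j f_j(\bar v_j)$ with $f_j\in\Gamma$ and tuples $\bar v_j$ over $V$, and a threshold $u\in\Q$ written in binary. The problem $\vcsp(\Gamma)$ asks whether $\phi(x)\le u$ for some $x\in\Q^V$. The problem $\vcsp^{<}(\Gamma)$ asks whether $\phi(x)<u$ for some $x\in\Q^V$, that is, whether $\inf\phi<u$.
\end{definition}

Summands may be repeated, but they carry no weights. It is convenient to allow weights in proofs. An \emph{expression} over $V$ is a function $c+\sum_jw_jf_j(\bar v_j)$ with $c\in\Q$ and $w_j\in\Q_{\ge0}$. Expressions are closed under non-negative rational combinations and under substituting variables for variables. We write $\phi\ge0$ if $\phi(x)\ge0$ for all $x$. One call to $\vcsp^<(\Gamma)$ decides whether $\phi\ge0$, provided that the weights and their common denominator are polynomially bounded.

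\section{Cost Functions over the Rationals}

\subsection{Piecewise Linear Functions}

A function $\Q^n\to\Q$ is \emph{piecewise linear (PL)} if it is first-order definable over $(\Q;+,1,\le)$. Equivalently, there are finitely many rational affine functions such that it is affine on each set on which all of them have constant sign. It is \emph{PLH} if it is first-order definable over $(\Q;<,1,(c\cdot)_{c\in\Q})$. This structure has quantifier elimination \cite{BMV}, which gives the description from the introduction. Our algorithm also handles finite sums of PLH functions, such as $|x-y|=\max(x,y)-\min(x,y)$.

Fix a PL language. Once a piece is chosen for each summand, an instance becomes a linear program with strict and non-strict inequalities. The usual size bounds \cite[Chapter 10]{Sch} show that the infimum is $-\infty$ or a rational of polynomial bit size. They also show that if some assignment has cost less than $u$, then so does one of polynomial bit size.

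\begin{proposition}\label{prop:versions}
Let $\Gamma$ be PL. Then $\vcsp^<(\Gamma)$ is in NP, is polynomial-time Turing equivalent to computing the infimum, and reduces to $\vcsp(\Gamma)$. If all cost functions are lower semicontinuous, then $\vcsp(\Gamma)$ also reduces to $\vcsp^<(\Gamma)$.
\end{proposition}

\begin{proof}
The first two claims follow from the size bounds and binary search. The bounds also give a rational $\epsilon>0$ of polynomial bit size such that $\inf\phi=u$ or $|\inf\phi-u|>\epsilon$. So $\inf\phi<u$ if and only if some cost is at most $u-\epsilon$. A lower semicontinuous PL function that is bounded below attains its infimum, on the closure of one of its pieces. In that case some cost is at most $u$ if and only if $\inf\phi<u+\epsilon$.
\end{proof}

\subsection{The Sherali--Adams Hierarchy}

\begin{definition}
A \emph{scheme} $\lambda$ of level $k\ge r$ on $V$ consists of pairwise disjoint finite non-empty sets $\Omega_v$ for $v\in V$, and of rational probability distributions $\lambda_S$ on $\prod_{v\in S}\Omega_v$ for all $S\subseteq V$ with $|S|\le k$, such that $\lambda_T$ is the marginal of $\lambda_S$ whenever $T\subseteq S$. Put $\Omega=\bigcup_v\Omega_v$. The \emph{lift} of an expression $\phi=c+\sum_jw_jf_j(\bar v_j)$ is the expression over $\Omega$ given by
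\[
\phi^\lambda(z)=c+\sum_jw_j\,\E_{s\sim\lambda_{S_j}}f_j\big(z(s(\bar v_j))\big)\qquad(z\in\Q^\Omega),
\]
where $S_j$ is the set of variables in $\bar v_j$. We say that \emph{level $k$ is exact} for $\Gamma$ if $\phi\ge0$ implies $\phi^\lambda\ge0$, for all expressions $\phi$ and all schemes $\lambda$ of level $k$.
\end{definition}

For a finite set $D\subset\Q$, let each $\Omega_v$ be a copy of $D$, and let $z$ send each copy of a number to that number. The minimum of $\phi^\lambda(z)$ over all $\lambda$ of level $k$ is the usual Sherali--Adams value $\SA_k(\phi,D)$. It is the optimum of a linear program with $(|V||D|)^{O(k)}$ variables. Clearly $\SA_k(\phi,D)\le\min_{D^V}\phi$. For PL languages, exactness says that $\SA_k(\phi,D)\ge\inf\phi$ for all $\phi$ and $D$.

For $x\in\Q^V$, $T\subseteq V$ and $o\in\Q$, let $(x_T,o)$ agree with $x$ on $T$ and equal $o$ elsewhere. The following identity is standard.

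\begin{lemma}\label{lem:moebius}
There are integers $c_T$, for $T\subseteq V$ with $|T|\le r$, such that all expressions $\phi$ and all schemes $\lambda$ on $V$ satisfy
\[
\phi(x)=\sum_Tc_T\,\phi(x_T,o)\qquad\text{and}\qquad
\phi^\lambda(z)=\sum_Tc_T\,\E_{s\sim\lambda_T}\,\phi(z\circ s,o).
\]
\end{lemma}

\begin{proof}
It suffices to treat one summand $f$. By M\"obius inversion, $f(x)$ is the sum over all $S\subseteq V$ of $\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T,o)$. The inner sum vanishes if $|S|>r$, because $S$ then contains a variable on which $f$ does not depend. This gives the first identity. For the second, let $S_f$ be the set of variables of $f$ and take expectations under $\lambda_{S_f}$, using that $\lambda_{S_f}$ and $\lambda_T$ have the same marginal on $S_f\cap T$.
\end{proof}

\section{Tractability of Exact PLH Languages}\label{sect:tract}

\begin{theorem}\label{thm:tract}
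Let $\Gamma$ consist of finite sums of PLH functions. If some level $k$ is exact for $\Gamma$, then $\vcsp^<(\Gamma)$ is in P.
\end{theorem}

We use a rational form of the sampling technique of \cite{BMV,BMV2}.

\begin{lemma}\label{lem:sample}
For $\Gamma$ as above, one can compute in polynomial time from an instance $(V,\phi,u)$ a set $D\subset\Q$ such that $\inf\phi<u$ implies $\min_{D^V}\phi<u$.
\end{lemma}

\begin{proof}
Write $y_v=|x_v|$, and add a coordinate $y_0=1$. There is a finite set $\mathcal H\subset\Q_{>0}$, depending only on $\Gamma$, such that $\phi$ is affine once we fix the signs of all $x_v$ and of all $y_i-hy_j$ with $h\in\mathcal H$.

Take an assignment of polynomial bit size and cost less than $u$. Fix its signs and discard the variables with value $0$. For an $\epsilon>0$ of polynomial bit size, which we can compute from the size of the instance, the assignment satisfies $\epsilon y_0\le y_v\le y_0/\epsilon$, and it satisfies each of its strict inequalities between $y_i$ and $hy_j$ with a factor $1+\epsilon$ to spare. These non-strict inequalities, the equalities $y_i=hy_j$ that hold at the assignment, and $y_0=1$ define a polytope on which $\phi$ is affine. Hence some vertex has cost less than $u$.

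At a vertex, every coordinate is joined to $y_0$ by a path of tight constraints, since otherwise its connected component could be scaled in both directions. Thus every coordinate has the form $\epsilon^{e}(1+\epsilon)^{e'}\prod_{h\in\mathcal H}h^{e_h}$ with integers $|e|\le1$ and $|e'|,|e_h|\le|V|$. Let $D$ consist of these numbers, their negatives, and $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}]
We have $\inf\phi\le\SA_k(\phi,D)\le\min_{D^V}\phi$. By Lemma~\ref{lem:sample}, $\inf\phi<u$ if and only if $\SA_k(\phi,D)<u$.
\end{proof}

\section{From Inexactness to a Symmetric Gadget}\label{sect:gadget}

This section and the next two prove the converse, for all PL languages.

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a finite-valued PL language for which level $2r+1$ is not exact. Then $\vcsp^<(\Gamma)$ is NP-hard under polynomial-time Turing reductions.
\end{theorem}

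A \emph{crossover} of $z,z'\in\Q^\Omega$ is a point that agrees with $z'$ on some set $X\subseteq\Omega$ and with $z$ elsewhere. Given an expression $H$ over $\Omega$, let $d(z,z')$ be the average of $H$ over the $2^{|\Omega|}$ crossovers. Then $d$ is an expression, it is symmetric, and $d(z,z)=H(z)$.

\begin{proposition}\label{prop:gadget}
Under the hypotheses of Theorem~\ref{thm:hard} there are a finite set $\Omega$, a finite group $\Sigma$ acting on $\Omega$ and fixing a subset $P$ pointwise, $\Sigma$-invariant expressions $H,N\ge0$ over $\Omega$, and an integer $C\ge1$, such that $H-N$ is an expression and the following hold.
\begin{itemize}
\item[(G1)] $|N(z)-N(z')|\le C\,d(z,z')$ whenever $z,z'$ agree on $P$.
\item[(G2)] $N(z)\le C\max_{\sigma\in\Sigma}d(z,\sigma z')$ whenever $z,z'$ agree on $P$.
\item[(G3)] $d(z,\sigma z)\le C\,N(z)$ for all $z$ and all $\sigma\in\Sigma$.
\item[(G4)] For every $\epsilon>0$ there is a $z$ with $H(z)<\epsilon N(z)$.
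\end{itemize}
\end{proposition}

One should think of $N$ as a norm and of $d$ as a distance. By (G4), the expression $H$ has approximate zeros of positive norm. By (G2), no point is close to the whole orbit of such a zero.

\subsection{Minimal Violations}

Fix an expression $\phi\ge0$ over $V$ that has a lift of level $2r+1$ with a negative value. For a scheme on $V$, the \emph{profile} of $z\in\Q^\Omega$ is the non-negative vector
\[
\pr(z)=\big(\phi(z\circ s)\big)_{s\colon V\to\Omega},
\]
indexed by \emph{all} maps from $V$ to $\Omega$. Let $\mathcal K(\Omega)$ be the closed convex real cone generated by the profiles. As $\pr$ is piecewise linear, this cone is generated by finitely many rational vectors. Passing to the closure lets us treat infima that are not attained and directions of unboundedness in the same way as actual assignments.

For a map $h\colon\Omega'\to\Omega$, the \emph{pullback} $y\mapsto(y_{h\circ s})_s$ sends $\pr(z)$ to $\pr(z\circ h)$, and hence $\mathcal K(\Omega)$ into $\mathcal K(\Omega')$. We also use the following fact, which is checked on the finitely many generators.
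\begin{itemize}
\item[$(*)$] Let $\beta$ be linear and non-negative on $\mathcal K(\Omega)$. Let $\alpha$ be subadditive and positively homogeneous, with $\alpha\le0$ on the face $\{\beta=0\}$. Then $\alpha\le C'\beta$ on $\mathcal K(\Omega)$ for some constant $C'$.
\end{itemize}

Apply Lemma~\ref{lem:moebius} with $o=z(\omega_0)$ for a fixed $\omega_0\in\Omega$. The second identity shows that $G:=\phi^\lambda$ has the form $\hat G\circ\pr$ for a rational linear form $\hat G$. The first shows that each coordinate of a vector $y\in\mathcal K(\Omega)$ is a linear combination of coordinates $y_s$ for which $s$ takes at most $r+1$ values.

Call a variable $v$ \emph{essential} for $y$ if $y_s=0$ whenever the image of $s$ misses $\Omega_v$. By the last remark, a non-zero $y\in\mathcal K(\Omega)$ has at most $r+1$ essential variables. Call $v$ \emph{split} if $|\Omega_v|>1$.

\begin{definition}
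A \emph{violation} consists of a set $V_0\subseteq V$ with $|V_0|\le r+1$, a scheme of level $2r+1-|V_0|$, and a vector $y\in\mathcal K(\Omega)$ with $\hat G(y)<0$, such that every variable in $V_0$ is unsplit and essential for $y$.
\end{definition}

There is a violation with $V_0=\emptyset$. We fix one with $|V_0|$ maximal and, subject to this, with as few split variables as possible. Some variable is split, since otherwise $G=\phi\ge0$.

\begin{lemma}\label{lem:sym}
We may assume that a finite group $\Sigma$ acts transitively on each $\Omega_v$ and preserves all $\lambda_S$.
\end{lemma}

\begin{proof}
Let $n$ be a common denominator of all probabilities. Let $\Omega'_v$ be the set of words in $\Omega_v^n$ whose letter frequencies are $\lambda_{\{v\}}$. Let $\lambda'_S$ be uniform on those $S$-tuples of words whose $n$ columns have frequencies $\lambda_S$. The symmetric group on the $n$ positions acts transitively on these tuples. Hence the $\lambda'_S$ are invariant and have consistent marginals. Taking first letters gives a map $\Omega'\to\Omega$ that sends $\lambda'$ to $\lambda$. The pullback of $y$ is a violation with the same $V_0$ and no new split variables.
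\end{proof}

\subsection{Construction of the Gadget}

Let $P$ be the union of the sets $\Omega_v$ for unsplit $v$. The group $\Sigma$ permutes the coordinates of $\mathcal K(\Omega)$ and preserves $\hat G$ on this cone. Write $\bar y$ for the average of $y$ over $\Sigma$. Let $\hat Q(y)$ be the sum of all $y_s$ such that $s$ misses $\Omega_v$ for some $v\in V_0$. So $\hat Q(y)=0$ says that all variables of $V_0$ are essential for $y$.

The invariant vectors $y\in\mathcal K(\Omega)$ with $\hat G(y)=-1$ form a polyhedron in the non-negative orthant, and its face $\{\hat Q=0\}$ is non-empty. Add to $\hat Q$ a small multiple of an invariant rational linear form that has strictly positive coefficients and takes distinct values at the vertices. We obtain an invariant form $\hat N$ with strictly positive coefficients whose minimum over the polyhedron is attained at a single point $y^\circ$, and $\hat Q(y^\circ)=0$. Scale $\hat N$ so that $\hat N(y^\circ)=1$, and put
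\[
\hat H=\hat G+\hat N,\qquad N=\hat N\circ\pr,\qquad H=\hat H\circ\pr=G+N .
\]
Then $N$, $H$ and $H-N=G$ are invariant expressions. Moreover, $\hat H\ge0$ on $\mathcal K(\Omega)$, and $\hat H(y)=0$ only if $\bar y$ is a multiple of $y^\circ$. Applying $(*)$ to the seminorm $\|\bar y-\hat N(y)y^\circ\|_1$, we get
\begin{equation}\label{eq:hoffman}
\big\|\overline{\pr(z)}-N(z)\,y^\circ\big\|_1=O(H(z)),\qquad\text{and so}\qquad \hat Q(\pr(z))=O(H(z)).
\end{equation}
In this section the constants in $O(\cdot)$ do not depend on $z$ or $z'$.

\begin{lemma}\label{lem:step}
If $z$ and $z'$ differ only at one element of $\Omega\setminus P$, then $|N(z)-N(z')|=O(H(z)+H(z'))$.
\end{lemma}

\begin{proof}
Let the element lie in $\Omega_v$. We claim that $v$ is not essential for $y^\circ$. Suppose that it is. Then $|V_0|\le r$, so the level is at least $r+1$. For $\omega\in\Omega_v$, condition the scheme on $s(v)=\omega$ and replace $\Omega_v$ by $\{\omega\}$. This lowers the level by one. As $G$ is the average of the lifts by these schemes, one of them is negative at the restriction of $y^\circ$. This is a violation for $V_0\cup\{v\}$, contrary to the maximality of $|V_0|$.

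So $y^\circ_s>0$ for some $s$ that misses $\Omega_v$. All maps $\sigma\circ s$ miss $\Omega_v$ as well, hence $\overline{\pr(z)}_s=\overline{\pr(z')}_s$. Now apply \eqref{eq:hoffman} to $z$ and to $z'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Since $H\ge0$, its value at any crossover of $z$ and $z'$ is at most $2^{|\Omega|}d(z,z')$. Passing from $z$ to $z'$ one element at a time, we obtain (G1) from Lemma~\ref{lem:step}.

For (G2), let $\delta=\max_\sigma d(z,\sigma z')$. Fix a split variable $v$ and an element $\omega_1\in\Omega_v$. For $\omega\in\Omega_v$, let $z^\omega$ be $z$ with the value at $\omega$ replaced by $z'(\omega_1)$. By transitivity, $z^\omega$ is a crossover of $z$ and some $\sigma z'$. Thus $H(z)$ and $H(z^\omega)$ are $O(\delta)$, and by Lemma~\ref{lem:step} both $G(z)$ and $G(z^\omega)$ equal $-N(z)+O(\delta)$. Let $z^*$ be $z$ with \emph{all} values on $\Omega_v$ replaced by $z'(\omega_1)$. No summand of $G$ involves two elements of $\Omega_v$, so
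\[
G(z^*)=G(z)+\sum_{\omega\in\Omega_v}\big(G(z^\omega)-G(z)\big)=-N(z)+O(\delta).
\]
Collapse $\Omega_v$ to $\{\omega_1\}$. This gives a scheme of the same level on a set $\Omega^*\subset\Omega$, with fewer split variables; let $\hat G^*$ and $\hat Q^*$ be its two linear forms. By minimality, $\hat G^*\ge0$ on the face $\{\hat Q^*=0\}$ of $\mathcal K(\Omega^*)$. By $(*)$, we have $-\hat G^*\le C'\hat Q^*$ on the whole cone. Evaluate this at the profile of $z^{\omega_1}$ restricted to $\Omega^*$. There $\hat G^*$ equals $G(z^*)$, while $\hat Q^*$ is at most $\hat Q(\pr(z^{\omega_1}))=O(\delta)$. Hence $N(z)=O(\delta)$.

A crossover of $z$ and $\sigma z$ has the form $z\circ h$ for a map $h\colon\Omega\to\Omega$. Every coordinate of its profile is a coordinate of $\pr(z)$, and is therefore $O(N(z))$. This gives (G3). Finally, if (G4) failed for some $\epsilon$, we would have $\hat H\ge\epsilon\hat N$ on $\mathcal K(\Omega)$, which is false at $y^\circ$.
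\end{proof}

\section{Decorrelation}\label{sect:decor}

\subsection{Couplings, Influences and Boxes}

A \emph{coupling} on a set $X$ is a symmetric, finitely supported probability distribution $\gamma$ on $X\times X$. Let $\nu$ be its marginal and $T$ its Markov operator on $L^2(\nu)$. The \emph{correlation} $\cor(\gamma)$ is the norm of $T$ on functions of mean zero. Equivalently, it is the maximum of $|\E_\gamma f(x)f(y)|$ over all $f$ of mean zero and norm at most one. Correlation does not increase under maps $X\to X'$, and it is convex on couplings with a common marginal. For all sets $B,B'$ we have
\begin{equation}\label{eq:mixing}
|\gamma(B\times B')-\nu(B)\nu(B')|\le\cor(\gamma)\sqrt{\nu(B)(1-\nu(B))\,\nu(B')(1-\nu(B'))}.
\end{equation}

For a function $p$ on a finite product probability space $A^R$, let $p=\sum_{U\subseteq[R]}p^{=U}$ be its Efron--Stein decomposition \cite[Chapter 8]{OD}. For $0<t\le\frac12$ put
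\[
\Inf_i^t(p)=\sum_{U\ni i}(1-t)^{|U|-1}\|p^{=U}\|^2 .
\]
This quantity is non-increasing in $t$, its square root is a seminorm bounded by $\|p\|$, and $\sum_i\Inf^t_i(p)\le\|p\|^2/t$.

\begin{theorem}[Mossel--O'Donnell--Oleszkiewicz \cite{MOO}]\label{thm:moo}
For every finite probability space $A$ and every $\epsilon>0$ there is a $\tau>0$ such that, for all $R$, every $p\colon A^R\to[0,1]$ with $\max_i\Inf_i^\tau(p)\le\tau$ satisfies
\[
\sum_U4^{-|U|}\|p^{=U}\|^2\le(\E p)^{3/2}+\epsilon .
\]
\end{theorem}

This is \cite[Theorem 4.4]{MOO} with noise parameter $1/3$, applied to $\sum_U(1-\tau)^{|U|}p^{=U}$. The Gaussian bound in that theorem is at most $(\E p)^{3/2}$ by hypercontractivity.

Let $Z=\Q^\Omega$. A \emph{comparison} is a function $\alpha(z)-\alpha'(z')$ on $Z\times Z$, where $\alpha,\alpha'$ are affine. Every affine function on $Z\times Z$ is of this form. So a PL function $d$ on $Z\times Z$ comes with comparisons $\alpha_j(z)-\alpha_j'(z')$, $j\le L$, such that $d$ is affine wherever they all have constant sign. Given such a list, a \emph{box} is a subset of $Z$ obtained by confining each $\alpha_j$ and each $\alpha'_j$ to an interval.

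\begin{lemma}\label{lem:cells}
Let $\nu$ be a finitely supported distribution on $Z$, and let $q\ge1$ be an integer. There is a partition of $Z$ into at most $(2q+1)^{2L}$ boxes, called \emph{cells}, and a symmetric set of \emph{undecided} pairs of cells, with the following properties.
\begin{enumerate}
\item All comparisons have constant sign on every other pair of cells.
\item For each $j\le L$ there are at most $2q+1$ disjoint boxes $B_{jk}$, each with $\nu(B_{jk})\le1/q$, such that under every coupling with marginal $\nu$ and operator $T$ the undecided pairs have probability at most
\[
2\sum_j\Big(\sum_k\|T\one_{B_{jk}}\|^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$, cut $\Q$ at the $q$-quantiles of $\alpha_j$. This gives at most $2q+1$ parts: the cut points, and open intervals $J_{jk}$ that contain $\alpha_j$ with probability at most $1/q$. The cell of $z$ records which parts contain $\alpha_j(z)$ and $\alpha'_j(z)$, for all $j$. Put $B_{jk}=\alpha_j^{-1}(J_{jk})$ and $B'_{jk}=(\alpha'_j)^{-1}(J_{jk})$. Call a pair undecided if it lies in some $B_{jk}\times B'_{jk}$ or $B'_{jk}\times B_{jk}$. The first property is clear. The second follows from $\gamma(B_{jk}\times B'_{jk})\le\|T\one_{B_{jk}}\|\,\nu(B'_{jk})^{1/2}$ and the Cauchy--Schwarz inequality.
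\end{proof}

\subsection{Lowering the Correlation at No Cost}

Let $\gamma$ be a coupling on a finite set $A$ whose marginal has full support, let $\Theta$ be a finite set, and let $F\colon A^R\times\Theta\to Z$. Draw $(x,y)\sim\gamma^{\otimes R}$ and independent uniform $\theta,\theta'\in\Theta$. Write $\mathbf x=(x,\theta)$ and $\mathbf y=(y,\theta')$, and let $\gamma_F$ be the law of $(F(\mathbf x),F(\mathbf y))$. Correlation is unchanged by taking tensor powers, so $\cor(\gamma_F)\le\cor(\gamma)$.

\begin{proposition}\label{prop:decor}
Let $d$ be a PL function on $Z\times Z$, and let $0<\rho\le\frac12$. There is a $\zeta\in(0,\rho)$ such that for every $(A,\gamma)$ with $\cor(\gamma)\le\rho$ there is a $\tau\in(0,\frac12]$ with the following property, for all $R$, $\Theta$ and $F$.

Let $\Theta_1\subseteq\Theta$ with $|\Theta_1|\ge|\Theta|/2$, and put $p_B(x)=\Pr_{\theta\in\Theta_1}[F(x,\theta)\in B]$. Suppose that $\Inf_i^\tau(p_B)\le\tau$ for all $i$ and all boxes $B$. Then there is a coupling $\gamma'$ with the same marginal as $\gamma_F$ such that
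\[
\E_{\gamma'}d=\E_{\gamma_F}d\qquad\text{and}\qquad\cor(\gamma')\le\rho-\zeta .
\]
\end{proposition}

It is important that $\zeta$ does not depend on $A$, and that no bound on $d$ is needed. The idea is to make $x$ and $y$ independent on a small random set of coordinates, but only within a pair of cells on which $d$ is affine.

\begin{proof}
Choose $q$ such that $\epsilon_0:=3Lq^{-1/4}$ satisfies $2\sqrt{\epsilon_0}\le\rho/32$. Let $Q=(2q+1)^{4L}$, and choose an integer $J$ with $(8Q/J)^{1/3}\le\rho/32$. These numbers depend only on $d$ and $\rho$. Below, $\tau\le2^{-J-1}$ is sufficiently small in terms of them and of $(A,\gamma)$.

In Steps 1--3 we condition on $\theta,\theta'\in\Theta_1$. Apply Lemma~\ref{lem:cells} to the law of $F(\mathbf x)$, and let $b$ be the pair of cells that contains $(F(\mathbf x),F(\mathbf y))$. It takes at most $Q$ values. Since $\|T\one_B\|^2\le\sum_U\rho^{2|U|}\|p_B^{=U}\|^2$, Theorem~\ref{thm:moo} gives $\sum_k\|T\one_{B_{jk}}\|^2\le2q^{-1/2}$. So the event $\mathcal N$ that $b$ is undecided has probability at most $\epsilon_0$.

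For a pair of cells $\beta=(B,B')$, put
\[
e_\beta(x,y)=\Pr[b=\beta\mid x,y]=p_B(x)\,p_{B'}(y).
\]
We regard $e_\beta$ as a function of the $R$ independent coordinates $(x_i,y_i)$.

\medskip\noindent\emph{Step 1: choice of a scale.}
For every integer $k\ge1$,
\[
\sum_{j\ge1}k\,2^{-j}(1-2^{-j})^{k-1}\le2\int_0^1k(1-s)^{k-1}\,ds=2 .
\]
As $\sum_\beta\|e_\beta\|^2\le1$, there is a $t\in\{2^{-1},\dots,2^{-J}\}$ with
\begin{equation}\label{eq:scale}
t\sum_\beta\sum_i\Inf_i^t(e_\beta)\le2/J .
\end{equation}
Let $S\subseteq[R]$ contain each coordinate with probability $t$, independently of everything else. Put $\xi=(S,(x_i,y_i)_{i\notin S})$. If $i\in S$, then $\E[e_\beta\mid\xi,x_i,y_i]-\E[e_\beta\mid\xi]$ is the sum of the $e_\beta^{=U}$ with $U\cap S=\{i\}$. Hence
\begin{equation}\label{eq:restr}
\E\big[\operatorname{Var}\big(\E[e_\beta\mid\xi,x_i,y_i]\,\big|\,\xi\big)\;\big|\;i\in S\big]=\Inf_i^t(e_\beta).
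\end{equation}

\medskip\noindent\emph{Step 2: $\Inf_i^t(e_\beta)\le4\tau$ for all $i$ and $\beta$.}
Write $p_B=\bar p+p^\circ$ and $p_{B'}=\bar p'+p'^\circ$, where the bar denotes the average over coordinate $i$. Then
\[
e_\beta=\bar p(x)\bar p'(y)+p^\circ(x)p_{B'}(y)+\bar p(x)p'^\circ(y).
\]
The first term does not depend on $(x_i,y_i)$. For the second, fix $S\ni i$ and let $T_S$ apply the Markov operator of $\gamma$ in the coordinates $S\setminus\{i\}$. As $0\le p_{B'}\le1$, the conditional expectation of the second term given $(\xi,x_i,y_i)$ has second moment at most
\[
\|T_Sp^\circ\|^2\le\sum_{U\ni i}\rho^{2|U\cap S\setminus\{i\}|}\|p_B^{=U}\|^2 .
\]
Averaging over $S$ turns the coefficient into $(1-t(1-\rho^2))^{|U|-1}$, so the average is at most $\Inf_i^{t/2}(p_B)\le\tau$. The third term is treated in the same way, and the claim follows from \eqref{eq:restr}.

\medskip\noindent\emph{Step 3: the cells reveal little about linear functions of $x_S$.}
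Let $\mathcal F$ be the $\sigma$-algebra that reveals $\xi$ and $b$, and on the event $\mathcal N$ also $\mathbf x$ and $\mathbf y$. Let $\Pi$ be conditional expectation given $\mathcal F$. Let $f(x)=\sum_if_i(x_i)$, where each $f_i$ has mean zero, and put $f_S(x)=\sum_{i\in S}f_i(x_i)$. We claim that
\begin{equation}\label{eq:reveal}
\|\Pi f_S(x)\|^2\le\tfrac14\rho t\,\|f\|^2 .
\end{equation}
Assume that $\|f\|=1$. For $I\subseteq[R]$ put $Y_I=\sum_{i\in I\cap S}f_i(x_i)$ and $M_I=\E[Y_I\mid\xi,b]$. Then $\E Y_I^2\le t$ and
\[
\|\Pi Y_I\|^2\le\E[\one_{\mathcal N}Y_I^2]+\E M_I^2 .
\]
By \eqref{eq:restr} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\begin{split}
\E|M_I|=\sum_\beta\E\big|\E[Y_Ie_\beta\mid\xi]\big|
&\le t\sum_\beta\sum_{i\in I}\|f_i\|\Inf_i^t(e_\beta)^{1/2}\\
&\le t\sum_\beta\Big(\sum_{i\in I}\Inf_i^t(e_\beta)\Big)^{1/2}.
\end{split}
\end{equation}
Let $\mu$ be the least probability of a point of $A$. Call $i$ \emph{light} if $\|f_i\|^2\le\mu t$, and \emph{heavy} otherwise.

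Let $I$ be the set of light coordinates. Then $f_i^2\le t$ pointwise for $i\in I$, so $\E Y_I^4\le3t^2+t^2$. This gives $\E[\one_{\mathcal N}Y_I^2]\le2t\sqrt{\epsilon_0}$. By \eqref{eq:scale} and \eqref{eq:L1} we have $\E|M_I|\le(2Qt/J)^{1/2}$. H\"older's inequality now yields
\[
\E M_I^2\le(\E|M_I|)^{2/3}(\E M_I^4)^{1/3}\le t\,(8Q/J)^{1/3}.
\]
Thus $\|\Pi Y_I\|^2\le\rho t/16$.

Now let $I$ be the set of heavy coordinates. Then $|I|\le2^J/\mu$ and $|Y_I|\le|I|/\sqrt\mu$. In the rest of this step, $o(1)$ refers to $\tau\to0$ and is uniform in $R$, $F$ and $f$. By Step~2 and \eqref{eq:L1}, $\E M_I^2=o(1)$. The conditional expectation of $e_\beta$ given $(x_i,y_i)_{i\in I}$ has variance at most $2^{|I|}\sum_{i\in I}\Inf_i^t(e_\beta)=o(1)$. As $Y_I$ depends only on these coordinates and on $S$, we get $\E[\one_{\mathcal N}Y_I^2]\le\epsilon_0t+o(1)$. So again $\|\Pi Y_I\|^2\le\rho t/16$ if $\tau$ is small. The triangle inequality gives \eqref{eq:reveal}.

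\medskip\noindent\emph{Step 4: the new coupling.}
Return to the unconditioned experiment, and put $\delta=\rho^2/36$. If $\theta,\theta'\in\Theta_1$, then with probability $\delta(|\Theta|/|\Theta_1|)^2\le1$ we draw $S$ and replace $\mathbf y$ by an independent sample from its conditional law given $\mathcal F$. Exchanging $\mathbf x$ and $\mathbf y$ preserves $\mathcal F$, so the new joint law is symmetric, and it has the old marginals. Let $\gamma'$ be its image under $F$. On $\mathcal N$ nothing has changed. On any other pair of cells, $d$ is a function of $z$ plus a function of $z'$. Hence $\E_{\gamma'}d=\E_{\gamma_F}d$.

Let $h$ be a function of mean zero on $A^R\times\Theta$. Write $h=f+g$, where $f$ is as in Step~3 and $g$ is orthogonal to all such functions. Write $\langle h,h\rangle_\gamma$ for the old value of $\E\,h(\mathbf x)h(\mathbf y)$. Then
\[
\langle h,h\rangle_\gamma=\langle f,f\rangle_\gamma+\langle g,g\rangle_\gamma,\qquad
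|\langle f,f\rangle_\gamma|\le\rho\|f\|^2,\qquad|\langle g,g\rangle_\gamma|\le\rho^2\|g\|^2 .
\]
The new value is $\langle h,h\rangle_\gamma-\delta\Delta$, where
\[
\Delta=\E\big[(h(\mathbf x)-\Pi h(\mathbf x))\,(h(\mathbf y)-\Pi h(\mathbf y))\;\big|\;\theta,\theta'\in\Theta_1\big].
\]
Since $f-f_S$ is determined by $\xi$, we have $f-\Pi f=f_S-\Pi f_S$, which has second moment at most $t\|f\|^2$. The contribution of $f$ alone to $\Delta$ is $t\langle f,f\rangle_\gamma-\E[\Pi f_S(x)\,\Pi f_S(y)]$. The conditional second moment of $g-\Pi g$ is at most $2\|g\|^2$. With \eqref{eq:reveal} and its mirror image for $y$ we obtain
\begin{align*}
|\Delta-t\langle f,f\rangle_\gamma|&\le\tfrac14\rho t\|f\|^2+2\sqrt{2t}\,\|f\|\|g\|+2\|g\|^2\\
&\le\tfrac12\rho t\|f\|^2+(9/\rho)\|g\|^2 .
\end{align*}
Therefore the new value has modulus at most
\[
\rho(1-\delta t/2)\|f\|^2+(\rho^2+\rho/4)\|g\|^2\le\rho(1-\delta t/2)\|h\|^2 .
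\]
The proposition follows with $\zeta=\rho\delta2^{-J-1}$.
\end{proof}

\section{Hardness of Inexact PL Languages}\label{sect:hard}

We need two further results from the literature. A \emph{unique game} is a bipartite multigraph with sides $\mathcal U,\mathcal W$, together with a permutation $\pi_e$ of $[R]$ for each edge $e=(u,w)$. A labelling $\ell\colon\mathcal U\cup\mathcal W\to[R]$ \emph{satisfies} $e$ if $\pi_e(\ell(u))=\ell(w)$. The \emph{value} of the game is the largest fraction of edges satisfied by a labelling.

\begin{theorem}[Unique Games Theorem \cite{UGT}]\label{thm:ug}
For every $\eta\in(0,\frac12)$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\eta$ from those of value at most $\eta$.
\end{theorem}

By duplicating vertices and edges we may assume that all vertices of $\mathcal W$ have the same degree \cite{KR}. We write $\E_u$ and $\E_w$ for averages over the endpoints of a uniformly random edge.

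\begin{theorem}[Liu {\cite[Proposition 2.8]{Liu}}; see {\cite[Theorem 5]{Gha}}]\label{thm:liu}
Let $\mathcal P\subseteq\mathbb R^n$ be a compact convex set that contains a given ball of radius $r_0$ and lies in the ball of radius $r_1$ around the origin. The minimum over $\mathcal P$ of a linear form of norm at most $1$ can be approximated within $\epsilon$ in time polynomial in $n$, $r_1$, $1/r_0$, $1/\epsilon$ and the input length, given a membership oracle for $\mathcal P$. The oracle may err within a distance of the boundary that is inverse polynomial in $n$, $r_1$, $1/r_0$ and $1/\epsilon$.
\end{theorem}

\subsection{The Test}

Fix the gadget of Proposition~\ref{prop:gadget}. A coupling on $Z=\Q^\Omega$ is \emph{$\rho$-admissible} if its correlation is at most $\rho$, its marginal is $\Sigma$-invariant, and all points in the support of the marginal agree on $P$.

\begin{lemma}\label{lem:positive}
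There are rationals $\rho\in(0,\frac12]$ and $c\in(0,1]$ such that every $\rho$-admissible coupling $\gamma$ with marginal $\nu$ satisfies $\E_\gamma d\ge c\,\E_\nu N$.
\end{lemma}

\begin{proof}
Let $m_0$ be a median of $N$ under $\nu$. By \eqref{eq:mixing} and $\rho\le\frac12$, every set $B$ satisfies $\gamma(B\times(Z\setminus B))\ge\frac14\min(\nu(B),1-\nu(B))$. Integrating over the level sets of $N$ and using (G1), we get
\[
\E_\nu|N-m_0|\le2\,\E_\gamma|N(z)-N(z')|\le2C\,\E_\gamma d .
\]
It remains to bound $m_0$. By (G2) and invariance, the set $\mathcal D=\{d\ge m_0/C\}$ has measure at least $1/(2|\Sigma|)$ under $\nu\times\nu$. Membership in $\mathcal D$ is determined by the signs of $L'$ comparisons, where $L'$ depends only on $d$. Apply Lemma~\ref{lem:cells} to them, with $q$ such that $2L'/\sqrt q\le1/(4|\Sigma|)$. This bounds the measure of the undecided pairs under $\nu\times\nu$. So $\mathcal D$ contains a pair of cells $B\times B'$ with
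\[
\nu(B)\nu(B')\ge c_1:=\big(4|\Sigma|(2q+1)^{4L'}\big)^{-1}.
\]
If $\rho\le\sqrt{c_1}/2$, then $\gamma(B\times B')\ge c_1/2$ by \eqref{eq:mixing}. Hence $m_0\le(2C/c_1)\,\E_\gamma d$.
\end{proof}

Fix these $\rho$ and $c$, and let $\zeta$ be the rational constant from Proposition~\ref{prop:decor}. Put
\[
\kappa=c\zeta/2,\qquad K=C+2,\qquad\Lambda_1=4CK,\qquad\Lambda=8\Lambda_1K/\kappa,
\]
and
\[
\Phi=\inf\frac{\E_\gamma d+\Lambda\,\E_\nu H}{\E_\nu N},
\]
where the infimum ranges over all $\rho$-admissible couplings with $\E_\nu N>0$. By (G4) there is a $z$ with $\Lambda H(z)<N(z)$. The product coupling on its orbit, together with (G3), shows that $\Phi\le C+1$. Hence $\Phi+\kappa\le K$. Fix a rational $\Phi'$ with $\Phi+\kappa/2\le\Phi'\le\Phi+3\kappa/4$.

Choose a $\rho$-admissible coupling $\gamma_0$, with marginal $\nu_0$ and $n_0=\E_{\nu_0}N>0$, such that
\begin{equation}\label{eq:honest}
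\E_{\gamma_0}d+\Lambda\,\E_{\nu_0}H\le(\Phi+\kappa/8)\,n_0 .
\end{equation}
Note that this implies $\Lambda_1\E_{\nu_0}H\le\kappa n_0/8$. We may take $\gamma_0$ to be rational. Indeed, mixing in a little of the product coupling makes the correlation strictly less than $\rho$ and all pairs of support points possible, and the remaining conditions are rational linear equations.

Let $A=\operatorname{supp}(\nu_0)\times\Sigma$, and let $\gamma$ be the coupling on $A$ that is $\gamma_0$ on the first components and independent uniform on the second. Then $\cor(\gamma)\le\rho$. The diagonal action of $\Sigma$ on $A$ is free and preserves the marginal, and the projection $\iota\colon A\to Z$ is equivariant. Let $\tau$ be given by Proposition~\ref{prop:decor} for $(A,\gamma)$. All these constants depend only on $\Gamma$. We choose $\eta$, and with it $R$, at the end.

\subsection{The Reduction}

Given a unique game, we introduce one copy of the variables $P$, and one copy of $\Omega\setminus P$ for each $u\in\mathcal U$ and each orbit of $\Sigma$ on $A^R$. As the action is free, an assignment to these variables is the same as a family of equivariant maps $F_u\colon A^R\to Z$ all of whose values agree on $P$. Each $F_u(x)$ is given by a tuple of variables.

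For $w\in\mathcal W$, let $\Theta_w$ be the set of edges at $w$. For $e=(u,w)$ put $F_w(x,e)=F_u(x\circ\pi_e)$. The coupling $\gamma_w:=\gamma_{F_w}$ is $\rho$-admissible; let $\nu_w$ be its marginal. Put
\[
m(u)=\E_xN(F_u(x)),\qquad m(w)=\E_{\nu_w}N=\E_{(u,w)\in\Theta_w}m(u),
\]
\[
\val(w)=\E_{\gamma_w}d+\Lambda\,\E_{\nu_w}H+\Lambda_1\,\E_{x,e,e'}\,d\big(F_w(x,e),F_w(x,e')\big),
\]
where $e,e'\in\Theta_w$ are independent and uniform. For a vector of \emph{prices} $a\in\mathbb R_{\ge0}^{\mathcal U}$ define
\[
\Psi_a=\E_w\val(w)+\E_u\big[(a_u-\Phi')\,m(u)\big].
\]
If $a$ is rational, then $\Psi_a$ is an expression. Indeed, $\E_w\E_{\nu_w}H=\E_u\E_xH(F_u(x))$, and the negative terms are absorbed by
\[
\Lambda H-\Phi'N=(\Lambda-\Phi')H+\Phi'(H-N).
\]

\begin{lemma}\label{lem:yes}
Let $\eta$ be sufficiently small. If the game has value at least $1-\eta$ and $\Psi_a\ge0$, then $\E_ua_u\ge\kappa/8$.
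\end{lemma}

\begin{proof}
Let $\ell$ be an optimal labelling, and put $F_u(x)=\iota(x_{\ell(u)})$. Then $m(u)=n_0$ and $\E_{\nu_w}H=\E_{\nu_0}H$ for all $u$ and $w$. With probability at least $1-2\eta$, both edges chosen at a random $w$ are satisfied. In that case the two terms involving $d$ have means $\E_{\gamma_0}d$ and $\E_{\nu_0}H$. Otherwise they are at most the maximum $d_0$ of $d$ on pairs of points of $\operatorname{supp}(\nu_0)$. By \eqref{eq:honest},
\[
\E_w\val(w)\le(\Phi+\kappa/4)\,n_0+2\eta(1+\Lambda_1)d_0\le(\Phi+3\kappa/8)\,n_0
\]
for small $\eta$. So this assignment gives $\Psi_a\le(\E_ua_u-\kappa/8)\,n_0$.
\end{proof}

Now consider an arbitrary assignment. Call $w$ \emph{cheap} if $\val(w)<(\Phi+\kappa)\,m(w)$.

\begin{lemma}\label{lem:decode}
There is a constant $M\ge K+1$, independent of $R$ and of the game, such that for every assignment there is a labelling with
\[
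K\,\E_w\big[\one_{w\text{ cheap}}\,m(w)\big]\le M\,\E_e\big[\one_{e\text{ satisfied}}\min(m(u),m(w))\big].
\]
\end{lemma}

\begin{proof}
Let $w$ be cheap. By (G1) and the last term of $\val(w)$,
\[
\E_{\Theta_w}|m(u)-m(w)|\le C\val(w)/\Lambda_1\le m(w)/4 .
\]
Hence the set $\Theta_1$ of edges at $w$ with $m(u)\ge m(w)/2$ contains at least half of $\Theta_w$.

Suppose that $F_w$ and $\Theta_1$ satisfy the hypothesis of Proposition~\ref{prop:decor}. Take the resulting coupling $\gamma'$ and mix it, with weight $\zeta$, with the diagonal coupling of $\nu_w$. The mixture has correlation at most $(1-\zeta)(\rho-\zeta)+\zeta\le\rho$, so it is $\rho$-admissible. Since $d(z,z)=H(z)$, the definition of $\Phi$ gives
\[
\Phi\,m(w)\le\E_{\gamma_w}d+\Lambda\,\E_{\nu_w}H-\zeta\big(\E_{\gamma_w}d-\E_{\nu_w}H\big).
\]
Here $\E_{\gamma_w}d\ge c\,m(w)$ by Lemma~\ref{lem:positive}, and $\E_{\nu_w}H\le Km(w)/\Lambda\le c\,m(w)/2$ as $w$ is cheap. So $\val(w)\ge(\Phi+\kappa)\,m(w)$, a contradiction.

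Thus $\Inf^\tau_i(p_B)>\tau$ for some label $i$ and some box $B$. Give $w$ the label $i$. Influences are convex and at most $1$. So for at least a fraction $\tau/2$ of the edges $e=(u,w)$ in $\Theta_1$, the label $\pi_e^{-1}(i)$ belongs to
\[
\mathcal L(u)=\big\{j\in[R]\;:\;\Inf_j^\tau(\one_{B'}\circ F_u)\ge\tau/2\text{ for some box }B'\big\}.
\]
These lists have bounded size. Indeed, by rounding the endpoints of intervals to quantiles we obtain a family of boxes, whose size depends only on $L$ and $\tau$, that approximates every box up to measure $\tau/8$ under the law of $F_u$. Every label in $\mathcal L(u)$ has influence at least $\tau/8$ for some member of the family, and each member has at most $8/\tau^2$ such labels. So $|\mathcal L(u)|\le\ell_0$ for a constant $\ell_0\ge1$.

Give each $u$ a random label from $\mathcal L(u)$, and label all remaining vertices arbitrarily. At a cheap $w$, an expected fraction of at least $\tau/(4\ell_0)$ of the edges are satisfied and have $\min(m(u),m(w))\ge m(w)/2$. The lemma follows with $M=8\ell_0K/\tau$.
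\end{proof}

\begin{lemma}\label{lem:no}
Let $M\sqrt\eta\le\kappa/16$. If the game has value at most $\eta$, then there is an $a\in[0,M]^{\mathcal U}$ with $\E_ua_u\le\kappa/16$ and $\Psi_a\ge0$.
\end{lemma}

\begin{proof}
For a set $X$ of vertices let $\vol(X)=\Pr_e[u\in X]+\Pr_e[w\in X]$. Call a non-empty set $X$ \emph{rich} if some labelling satisfies a set of edges inside $X$ of measure at least $\sqrt\eta\vol(X)$. Let $X_0$ be the union of a maximal family of disjoint rich sets. Their labellings combine into one, so $\vol(X_0)\le\sqrt\eta$. Let $\chi_u$ be the fraction of the edges at $u$ that meet $X_0$, and put $a_u=M\chi_u$. Then $\E_ua_u\le M\sqrt\eta\le\kappa/16$.

Take any assignment, and let $\bar m=\E_um(u)=\E_wm(w)$. None of the sets $\{m>s\}\setminus X_0$ is rich. Integrating over $s>0$, and bounding the minimum by $m(u)$ on edges that meet $X_0$, we see that every labelling satisfies
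\[
\E_e\big[\one_{e\text{ satisfied}}\min(m(u),m(w))\big]\le2\sqrt\eta\,\bar m+\E_u[\chi_um(u)] .
\]
Since $\val(w)\ge0$ and $\Phi+\kappa\le K$, Lemma~\ref{lem:decode} gives
\[
\E_w\val(w)\ge(\Phi+\kappa)\,\bar m-2M\sqrt\eta\,\bar m-\E_u[a_um(u)] .
\]
Hence $\Psi_a\ge(\kappa/4-2M\sqrt\eta)\,\bar m\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\eta$ small enough for Lemmas~\ref{lem:yes} and~\ref{lem:no}, and take $R$ from Theorem~\ref{thm:ug}. Given a game, consider
\[
\mathcal P=\{a\in[0,M]^{\mathcal U}:\Psi_a\ge0\}.
\]
This set is compact and convex, and it contains the cube $[K,K+1]^{\mathcal U}$. By the two lemmas, the minimum of $\E_ua_u$ over $\mathcal P$ is at least $\kappa/8$ if the value is at least $1-\eta$, and at most $\kappa/16$ if the value is at most $\eta$. Theorem~\ref{thm:liu} distinguishes these cases using membership queries of inverse polynomial precision.

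To answer a query, we round it to a grid of inverse polynomial mesh and test the rounded point $a$ exactly. The expression $\Psi_a$ has polynomial size, and its weights and their common denominator are polynomially bounded. So one call to $\vcsp^<(\Gamma)$ decides whether $\Psi_a\ge0$.
\end{proof}

\section{The Dichotomy}\label{sect:dich}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite, finite-valued language of arity at most $r$ whose cost functions are PLH, or finite sums of PLH functions.
\begin{enumerate}
\item If level $2r+1$ is exact for $\Gamma$, then $\vcsp^<(\Gamma)$ is in P, and the infimum of an instance can be computed in polynomial time.
\item Otherwise $\vcsp^<(\Gamma)$ is NP-complete under Turing reductions, and both $\vcsp(\Gamma)$ and computing the infimum are NP-hard under Turing reductions.
\end{enumerate}
If all cost functions are lower semicontinuous, then in the first case $\vcsp(\Gamma)$ is in P as well.
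\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:tract} and~\ref{thm:hard} with Proposition~\ref{prop:versions}.
\end{proof}

The theorem also covers languages whose variables all range over a fixed non-empty finite union $D$ of points and rational intervals. It suffices to compose each cost function with the PLH map that fixes $D$ and sends everything else to one point of $D$. In particular, it includes finite domains and bounded intervals.

\subsection{Why Sherali--Adams, and Why Infima?}

Over finite domains, the basic linear programming relaxation solves every finite-valued language that is not NP-hard \cite{TZ}. It is also the algorithm behind the tractability results of \cite{BMV2}. This relaxation chooses a distribution for each summand, and only requires agreement on single variables. It cannot take the place of level $2r+1$ in Theorem~\ref{thm:main}.

\begin{proposition}
Level $3$ is exact for $\{\med,-\med\}$, so its infimum can be computed in polynomial time. The basic linear programming relaxation is not exact for this language.
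\end{proposition}

\begin{proof}
By Example~\ref{ex:med}, a non-negative expression is constant. By Lemma~\ref{lem:moebius}, its lifts equal the same constant. Now consider $\med(x,y,z)-\med(x,y,z)$, which has infimum $0$. Give the first summand the uniform distribution on the tuples in $\{0,1\}^3$ of odd weight, and the second the uniform distribution on those of even weight. All marginals are uniform, and the value is $\frac14-\frac34<0$.
\end{proof}

Without semicontinuity, the question whether the infimum is \emph{attained} is of a different nature. It already contains all classical constraint satisfaction problems with PLH relations, that is, relations definable over $(\Q;<,1,(c\cdot)_{c\in\Q})$.

\begin{proposition}\label{prop:csp}
For every structure $\mathfrak A$ on $\Q$ with finitely many PLH relations there is a finite-valued PLH language $\Gamma$ such that $\vcsp(\Gamma)$ is polynomial-time equivalent to $\csp(\mathfrak A)$.
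\end{proposition}

\begin{proof}
For each relation, take the cost function that is $0$ on the relation, and outside it is $|x_1|$ if $x_1\neq0$ and $1$ if $x_1=0$. Every instance has infimum $0$, as we can give all variables the same small positive value. The infimum is attained if and only if the corresponding instance of $\csp(\mathfrak A)$ is satisfiable.
\end{proof}

\section{Conclusion and Outlook}\label{sect:concl}

We have classified the complexity of computing the infimum for finite, finite-valued PLH languages. Unless $\mathrm P=\mathrm{NP}$, sampling followed by a fixed level of the Sherali--Adams hierarchy handles all tractable cases.

The classification of PLH languages with infinite costs remains open. By Proposition~\ref{prop:csp}, so does the attainment problem for finite-valued languages that are not lower semicontinuous. It is natural to ask whether both can be reduced to the classification of PLH constraint satisfaction problems, as over finite domains \cite{KKR}.

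Theorem~\ref{thm:hard} does not use homogeneity. A dichotomy for the infimum of all finite-valued PL languages would therefore follow from a polynomial-time algorithm for the exact ones. Finally, we do not know the least level that suffices in Theorem~\ref{thm:main}, nor whether hardness can be proved by many-one reductions, or without the Unique Games Theorem.

\end{document}
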